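# An Approximation Scheme for Unsplittable Flow with Unimodal Demands on Line Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Unsplittable Flow Problem (UFP) on a line when the requirement of each demand may rise and then fall along its interval. Equivalently, each customer asks for a whole pile of ordinary demands through a common edge, and must receive all of it or nothing. Let $\Delta$ bound the ratio between the largest and smallest nonzero requirements *within one demand*. We give a deterministic $(1-\varepsilon)$-approximation that runs in time $\mathrm{size}^{\mathrm{poly}(\log\Delta,1/\varepsilon)}$, where size is the input length. This is a PTAS for bounded $\Delta$ and a quasi-PTAS for quasi-polynomial $\Delta$. Capacities are arbitrary and are never exceeded.

Earlier work gave a PTAS for $\Delta=1$, and a quasi-PTAS for a monotone variant with quasi-polynomially bounded data. We also show that our exponent is right up to a polynomial: under the Exponential Time Hypothesis, it must be at least $(\log\Delta)^{1-o(1)}$ for some fixed $\varepsilon$.

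**Keywords:** unsplittable flow, unimodal demands, resource allocation, approximation scheme

## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

In UFP on a line, each demand asks for a fixed amount of a resource on an interval of edges. Bansal, Chakrabarti, Epstein and Schieber [3] call a set of demands through a common edge a *pile*. Their quasi-PTAS rests on the fact that the load of a pile is unimodal. Their algorithm forms the piles itself and may thin them out as it likes. We ask what happens when the piles are given, and each must be accepted or rejected whole.

The load vectors of piles are exactly the unimodal vectors, as one sees by slicing such a vector horizontally. So we define **Unimodal UFP** as follows. The line has edges $1,\dots,m$ with nonnegative integer capacities $c_e$. Demand $i\in[n]$ has a profit $w_i>0$ and a nonzero *requirement vector* $f_i\in\mathbb Z_{\ge0}^m$. This vector is nondecreasing up to some edge $p_i$, its *peak*, and nonincreasing from there on. A set $S$ of demands is *feasible* if $\sum_{i\in S}f_i\le c$, and we seek a feasible set of maximum profit. In other words, we study packing integer programs with unimodal columns.

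The *spread* $\Delta$ of an instance is the largest ratio between two nonzero entries of the same vector $f_i$. It places no limit on the ratio between different demands, or on the capacities. Ordinary UFP is the case $\Delta=1$.

When the line represents time, unimodal requirements arise naturally. A project builds up its staff and then winds down, and the memory used by a computation may grow until it terminates.

### 1.2 Background and Prior Work

For ordinary UFP on a line, Chekuri, Mydlarz and Shepherd [8] gave a $(2+\varepsilon)$-approximation under the no-bottleneck assumption. Without that assumption, Bonsma, Schulz and Wiese [7] obtained a constant factor, and Anagnostopoulos et al. [1] improved it to $2+\varepsilon$. The quasi-PTAS of [3] needs quasi-polynomially bounded data, a restriction removed by Batra et al. [6]. Grandoni, Mömke and Wiese [10] finally gave a PTAS. Wiese [16] showed that there is no efficient PTAS unless $\mathrm{FPT}=\mathrm W[1]$.

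Much less is known about requirements that vary along the line. The closest work we know is by Karapetyan, Elbassioni, Khonji and Chau [14]. Motivated by power systems, they study a model in which demands and capacities are monotone step functions, and give a quasi-PTAS when all these data lie in a quasi-polynomial range. Their model allows several resources, while ours has one. We know of no earlier approximation scheme for demands that both rise and fall.

Bundles of intervals that need not share an edge lead to APX-hard problems, even with two intervals per bundle and unit data [5, 15].

### 1.3 Our Work

We show that the spread governs the cost of approximating Unimodal UFP. Write size for the length of the input.

**Main Theorem.**

1. *There is a deterministic algorithm that, given $\varepsilon\in(0,1)$ and an instance of Unimodal UFP with spread $\Delta$, finds a feasible set of profit at least $(1-\varepsilon)\mathrm{OPT}$ in time $\mathrm{size}^{\mathrm{poly}(\log\Delta,1/\varepsilon)}$.*
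2. *Assume the Exponential Time Hypothesis (ETH). There is an $\varepsilon_1>0$ such that, for every $\beta\in(0,1)$ and every computable $g$, no $(1-\varepsilon_1)$-approximation runs in time $g(\Delta)\cdot\mathrm{size}^{O((\log\Delta)^{1-\beta})}$.*

The first part extends the PTAS of [10] to every bounded spread. Our proof does not use that PTAS. It also extends the quasi-PTASs for lines of [3, 6] to indivisible piles of quasi-polynomial spread. By the second part, this quasi-PTAS cannot be turned into a PTAS under ETH.

Two short reductions mark the limits of the result. With exponential spread, the problem is as hard as Maximum Independent Set. If demands may have two peaks, it is APX-hard already for $\Delta\le n$.

**Our Techniques and Comparison with Earlier Work:** Unimodal demands through a common edge need not have a unimodal total load, so the recursion of [3] does not apply. We group demands by the position of their peaks instead. The demands with peaks in an interval are all monotone on each side of it. There they can be rounded to a few steps, in the spirit of the restricted profiles of [3].

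To pay for this rounding, we first create spare capacity. This idea, and the decomposition of the line by the amount of spare capacity, come from work on ordinary UFP, notably that of Grandoni, Mömke, Wiese and Zhou [11]. We prove the version we need by the local ratio argument of Bar-Noy et al. [4].

The main difficulty is that the recursion is deep. To keep its states small, we must repeatedly replace the load of earlier demands by a constant, and the resulting errors add up. We therefore measure length along the line by the *profit* of a near-optimal solution, and dissect the line at random in this measure. Random dissections go back to Arora [2], and Grandoni and Rothvoß [12] used one that depends on the unknown optimum. In our measure, the accumulated error is small on average, whatever the depth. The places where it is large are then short, which means that they contain little profit, and we give up the demands that lie there.

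Sections 2 and 3 set up the tools. Section 4 gives the algorithm and its analysis, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2. PRELIMINARIES

An *interval* is a set of consecutive edges, and $\mathbf 1_J$ is the indicator vector of the interval $J$. Logarithms are to base 2. The support of $f_i$ is an interval $I_i$. Demand $i$ *spans* $e$ if $e\in I_i$, *meets* $J$ if $I_i\cap J\neq\emptyset$, and *lies in* $J$ if $I_i\subseteq J$. Let $h_i=f_i(p_i)$ be its *height* and $\rho_i$ its smallest nonzero requirement, so that $h_i\le\Delta\rho_i$.

A *profile* is a nonnegative vector indexed by the edges. For a set $X$ of demands, $w(X)$ and $h(X)$ denote total profit and total height. We write $\mathrm{prof}(X)=\sum_{i\in X}f_i$, and $\mathrm{load}(X,e)$ for its entry at $e$.

We make two changes that do not affect which sets are feasible. We replace each edge by two adjacent *twins* with the same capacity and requirements, and we add $1/2$ to every capacity. We then fix one peak $p_i$ for each demand. Let $L$ be the largest capacity.

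Round $\Delta$ up to a power of two that is at least 2. Let $\delta$ be the largest power of two with $\delta\le\varepsilon/7$. Set

$$\lambda=1+\log\Delta,\qquad q=1+4\lambda/\delta,\qquad K=4q .$$

Let $B$ be the least power of two with $B\ge64K\Delta$, and set

$$R=B^{1/\delta},\quad A=2R/\delta,\quad M=A^{1/\delta},\quad D=\log(MR),\quad \eta=\frac1{8DMR},\quad \kappa=10KD^3 .$$

The numbers $R$, $A$ and $M$ are powers of two. The numbers $K$, $D$ and $\kappa$ are polynomial in $\log\Delta$ and $1/\varepsilon$.

We will often set aside the $K$ largest requirements on an edge, so we define

$$\mathrm{tail}(X,e)=\min\{\mathrm{load}(X\setminus E,e): |E|\le K\}.$$

This quantity is monotone in $X$ and in each $f_i(e)$.

A *scale* is a power of two $s$ with $1/(2R)<s\le L$. Its *unit* is $u(s)=s/2^{\lceil\log 16n\rceil}$. A number is *round* if, for some scale $s$, it is an integer multiple of $u(s)$ with absolute value at most $3MRs$. We write $\lceil y\rceil_u$ for $y$ rounded up to a multiple of $u$.

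**Definition 2.1.** A profile is *simple* if the line can be cut into at most $\kappa$ intervals, on each of which the profile has the form

$$a\cdot c+\sum_{i\in E}\pm f_i+z ,$$

where $a\in\{0,1\}$, $E$ is a list of at most $\kappa$ demands, and $z$ is a round constant. These data may differ between the intervals.

There are $O(nMR\log(LR))$ round numbers, and $\log(MR)\le\kappa$. Counting descriptions gives the following.

**Fact 2.2.** *There are $\mathrm{size}^{O(\kappa^2)}$ simple profiles, and they can be listed in that time.* □

## 3. TWO LEMMAS ABOUT UNIMODAL DEMANDS

The first lemma gives up a little profit to free a fixed fraction of the tail on every edge. The second shows that this much room suffices to round monotone demands to a few steps.

**Lemma 3.1.** *Every set $X$ of demands has a subset $Y$ with $w(Y)\le\delta w(X)$ such that, for every edge $e$,*

1. *$\sum_{i\in X}\min\{f_i(e),\theta\}\le K\theta$ for all $\theta>\mathrm{load}(Y,e)$, and*
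2. *$\mathrm{tail}(X,e)\le K\cdot\mathrm{load}(Y,e)$.*

**Proof.** For each $i\in X$ and each integer $k$ with $\lfloor\log\rho_i\rfloor\le k\le\lfloor\log h_i\rfloor$, create a *brick* $b$ of thickness $t_b=2^k$ and weight $w_i$ on the interval $\{e:f_i(e)\ge2^k\}$. Each demand has at most $\lambda$ bricks. At an edge $e\in I_i$, the bricks of $i$ have total thickness less than $2f_i(e)$, and the thickest has thickness more than $f_i(e)/2$.

Let $d_e$ be the largest $d\ge0$ with $\sum_{b\ni e}\min\{t_b,d\}\ge qd$. A *cover* is a set of bricks whose total thickness at each edge $e$ is at least $d_e$. We claim that for every set $\mathcal B$ of bricks, and all nonnegative weights $\omega$ on the other bricks, $\mathcal B$ can be completed to a cover using at most a $4/(q-1)$ fraction of the total $\omega$-weight.

We use induction on the number of bricks outside $\mathcal B$. The claim is trivial if $\mathcal B$ is a cover, as the set of all bricks is. Otherwise, let $e$ be an edge where $\mathcal B$ falls short of $d_e$ by the largest amount, say $d>0$. For $b\notin\mathcal B$, put $\omega_1(b)=\min\{t_b,d\}$ if $b\ni e$, and $\omega_1(b)=0$ otherwise. Then

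$$\sum_b\omega_1(b)\ \ge\ \frac d{d_e}\sum_{b\ni e,\ b\notin\mathcal B}\min\{t_b,d_e\}\ \ge\ (q-1)d .$$

Take the largest $\alpha$ for which $\omega_2=\omega-\alpha\omega_1$ is nonnegative, and let $b_0\notin\mathcal B$ have $\omega_2(b_0)=0$. Apply the induction hypothesis to $\mathcal B\cup\{b_0\}$ and $\omega_2$. Add $b_0$ to the resulting completion, and prune it to a minimal completion $\mathcal B'$ of $\mathcal B$. The claimed bound holds for $\omega_2$, so it suffices to show $\omega_1(\mathcal B')\le4d$.

By minimality, each $b\in\mathcal B'$ contains a *witness* edge at which $\mathcal B'\setminus\{b\}$ has thickness less than $d$. Consider the bricks of $\mathcal B'$ that contain $e$ and have their witness at or to the left of $e$. All of them contain the rightmost of these witnesses. The brick with that witness contributes at most $d$ to $\omega_1$, and the others together contribute less than $d$. The right side is symmetric. This proves the claim.

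Taking $\mathcal B=\emptyset$ gives a cover of weight at most $\frac4{q-1}\lambda w(X)=\delta w(X)$. Let $Y$ consist of the demands that own a brick of this cover. Then $w(Y)\le\delta w(X)$ and $2\,\mathrm{load}(Y,e)\ge d_e$. If $\theta>\mathrm{load}(Y,e)$, then $2\theta>d_e$, and so

$$\sum_{i\in X}\min\{f_i(e),\theta\}\le2\sum_{b\ni e}\min\{t_b,2\theta\}\le4q\theta .$$

This is property 1. It implies that at most $K$ demands have $f_i(e)\ge\theta$, and that the others have load at most $K\theta$. Letting $\theta$ decrease to $\mathrm{load}(Y,e)$ gives property 2. □

**Lemma 3.2.** *Suppose the demands of $X$ are all nonincreasing, or all nondecreasing, on an interval $J$. Let $V\ge h(X)$. Then $J$ can be cut into at most $3KD^2$ intervals, called steps, with the following property. Each step $T$ has a set $E_T\subseteq X$ of at most $K$ demands such that, for all $e\in T$,*

$$\sum_{i\in X\setminus E_T}\Big(\max_Tf_i-f_i(e)\Big)\le\frac{\mathrm{tail}(X,e)}{KD}+\eta V .$$

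**Proof.** By symmetry, assume the demands are nonincreasing. Then $\tau(e)=\mathrm{tail}(X,e)$ is nonincreasing on $J$ and is at most $V$. Put $\gamma=1/(KD)$ and $j_0=\lceil\log_{1+\gamma}(1/\eta)\rceil$. For $0\le j<j_0$, let one step consist of the edges with

$$V(1+\gamma)^{-j-1}<\tau(e)\le V(1+\gamma)^{-j}.$$

The remaining edges have $\tau(e)\le\eta V$ and form the last step. Since $\log(1/\eta)\le2D$ and $\log(1+\gamma)\ge\gamma$, there are at most $2KD^2+2\le3KD^2$ steps.

Let $a$ be the first edge of a nonempty step $T$, and let $E_T$ attain the minimum defining $\tau(a)$. Outside $E_T$, the values $\max_Tf_i=f_i(a)$ sum to $\tau(a)$, and the values $f_i(e)$ sum to at least $\tau(e)$. The difference $\tau(a)-\tau(e)$ is at most $\eta V$ on the last step and at most $\gamma\tau(e)$ on the others. □

## 4. THE FINAL ALGORITHM

The algorithm is a dynamic program. It repeatedly splits a set of demands in two and divides the available capacity between the two parts. For intervals $J\subseteq N$ and $0\le t\le n$, define

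$$U(N,J,t)=\{i:\ I_i\subseteq N,\ p_i\in J,\ \text{and } (I_i\subseteq J\text{ or }i\le t)\}.$$

Let $\mathcal U$ consist of these $O(m^4n)$ sets and all singletons. It contains $[n]$.

> **Algorithm 1: SPLIT-PACK**
>
> For each $U\in\mathcal U$ in order of increasing cardinality, and each simple profile $P$, let $F(U,P)$ be the largest of the following values:
>
> 1. the value $0$;
> 2. $w_i$, for $i\in U$ with $f_i\le P$;
> 3. $F(U_1,P_1)+F(U_2,P_2)$, for disjoint nonempty $U_1,U_2\in\mathcal U$ contained in $U$, and simple $P_1,P_2$ with $P_1+P_2\le P$.
>
> Return the set of demands that realizes $F([n],c)$.

By induction, $F(U,P)$ is the profit of a subset of $U$ whose profile is at most $P$. Hence the output is feasible. The table is nondecreasing in both arguments, so the values in item 3 are lower bounds on $F(U,P)$ even if $U_1$ or $U_2$ is empty. For an interval $J$, the set $U(J,J,n)$ consists of all demands that lie in $J$. We abbreviate $F(U(J,J,n),P)$ to $F(J,P)$.

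**Theorem 4.1.** *SPLIT-PACK runs in time $\mathrm{size}^{O(\kappa^2)}$.*

**Proof.** The algorithm examines triples of sets from $\mathcal U$ and triples of simple profiles. Apply Fact 2.2. □

**Theorem 4.2.** *SPLIT-PACK returns a feasible set of profit at least $(1-7\delta)\mathrm{OPT}$.*

The proof occupies the rest of this section. All its constructions, including the random choices, belong to the analysis only.

### 4.1 An Interval with Few Pieces

We first show how the table handles demands that cross the boundaries of a given coarse partition. Those in $X$ will be rounded, and those in $X^*$ will be kept exact.

**Lemma 4.3.** *Let $s$ be a scale and $u=u(s)$. Let $N$ be an interval cut into at most $MR$ intervals, called pieces. Let $X$ and $X^*$ be disjoint sets of demands, each of which lies in $N$ but in no single piece. Suppose that $V:=h(X)\le MRs$, and that each edge is spanned by at most $2K$ demands of $X^*$.*

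*Let $P=(c-\mathrm{prof}(E)-z)\mathbf 1_N$, where $|E|\le6K$ and $z\in[0,Rs]$ is a multiple of $u$. For each piece $C$, let $P_C$ be a simple profile that vanishes outside $C$ and satisfies*

$$P_C(e)+\mathrm{load}(X^*,e)+\sum_{i\in X}\max_Cf_i+D\eta V+u|X|\le P(e)\qquad(e\in C).\tag{4.1}$$

*Then $F(N,P)\ge(1-\delta)w(X\cup X^*)+\sum_CF(C,P_C)$.*

**Proof.** Apply Lemma 3.1 to $X$ to get $Y$, and let $X'=X\setminus Y$. Form a full binary tree of depth at most $D$ whose leaves are the pieces in left-to-right order. Identify each node with the union of its leaves. For a non-root node $J$, let $X'_J$ consist of the demands of $X'$ whose peak is in the *sibling* of $J$. These are monotone in a common direction on $J$, so we may apply Lemma 3.2 to $J$, $X'_J$ and $V$.

*Rounding the demands.* For each $i\in X'\cup X^*$, we define a profile $g_i\ge f_i$ that vanishes outside $N$. For $i\in X^*$, let $g_i=f_i$. For $i\in X'$, the piece containing $p_i$ and the nodes $J$ with $i\in X'_J$ partition $N$. On that piece, let $g_i=\lceil h_i\rceil_u$. On a step $T$ of such a node $J$, let $g_i=f_i$ if $i\in E_T$, and $g_i=\lceil\max_Tf_i\rceil_u$ otherwise.

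Let $e$ be an edge of a piece $C$. A demand of $X'$ either has its peak in $C$, or belongs to $X'_J$ for exactly one of the at most $D$ non-root nodes containing $e$. Therefore

$$\sum_{i\in X'}g_i(e)\le\sum_{i\in X'}\max_Cf_i+\frac{\mathrm{tail}(X,e)}K+D\eta V+u|X|\le\sum_{i\in X}\max_Cf_i+D\eta V+u|X| ,$$

where the second inequality uses $\mathrm{tail}(X,e)/K\le\mathrm{load}(Y,e)$. By (4.1), the vector $G=P-\sum_{i\in X'\cup X^*}g_i$ satisfies $G\ge P_C\ge0$ on every piece $C$.

*The profiles.* Define

$$Q_{J,t}=G\,\mathbf 1_J+\sum\{g_i:\ i\in X'\cup X^*,\ p_i\in J,\ i\le t\},$$

where $t=n$ if $J$ is an internal node, and $0\le t\le n$ if $J$ is a piece. These vectors are nonnegative and vanish outside $N$. We check that they are simple.

- On $J$, the vector $Q_{J,t}$ equals $P$ minus those $g_i$ that are absent from the sum. Cut $J$ at the ends of the steps of the at most $D$ non-root nodes containing $J$. On each of the at most $3KD^3$ resulting intervals, all but $DK$ of the subtracted $g_i$ with $i\in X'$ are constant. (One with $p_i\in J$ is subtracted only if $J$ is a piece, and is then constant on $J$.)
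- The set $N\setminus J$ is the union of the siblings of those same nodes. They have at most $3KD^3$ steps in all. On each step, all but $K$ of the added $g_i$ with $i\in X'$ are constant.
- A demand of $X^*$ that contributes to either description meets $J$ without lying in it. It thus spans an end edge of $J$, so there are at most $4K$ such demands.

We have used at most $6KD^3+2\le\kappa$ intervals, with at most $(D+10)K\le\kappa$ requirement vectors on each. The constants are multiples of $u$ of absolute value at most $z+V+nu\le3MRs$. So $Q_{J,t}$ is simple. The same count shows that each $g_i$ is simple.

*The recurrence.* At the root, $Q_{N,n}=P$. If $J$ has children $J_1$ and $J_2$, then $Q_{J,n}=Q_{J_1,n}+Q_{J_2,n}$, and $U(N,J,n)$ is the disjoint union of $U(N,J_1,n)$ and $U(N,J_2,n)$. Hence

$$F(N,P)\ge\sum_CF(U(N,C,n),Q_{C,n}).$$

Fix a piece $C$. If $t\in X'\cup X^*$ and $p_t\in C$, then $t$ belongs to $U(N,C,t)$ but not to $U(N,C,t-1)$, and $Q_{C,t}=Q_{C,t-1}+g_t$. Splitting off the singleton $\{t\}$ gives

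$$F(U(N,C,t),Q_{C,t})\ge F(U(N,C,t-1),Q_{C,t-1})+w_t .$$

For all other $t$, this holds without the term $w_t$. Finally, $U(N,C,0)=U(C,C,n)$ and $Q_{C,0}\ge P_C$. Summing these bounds proves the lemma, since $w(X')\ge(1-\delta)w(X)$. □

### 4.2 Zones

Apply Lemma 3.1 to an optimal solution, and remove the resulting set $Y$. The remaining set $S$ has $w(S)\ge(1-\delta)\mathrm{OPT}$. Its *slack* $\sigma_e=c_e-\mathrm{load}(S,e)$ is at least $\mathrm{load}(Y,e)+1/2$. Thus

$$\sum_{i\in S}\min\{f_i(e),\theta\}\le K\theta\qquad\text{whenever }\theta\ge\sigma_e.\tag{4.2}$$

For $i\in S$, let $b_i=\min_{e\in I_i}\sigma_e$. Choose $a\in\{0,\dots,1/\delta-1\}$ uniformly at random. For each integer $r$, put

$$s_r=B^aR^r,\qquad\theta_r=s_{r+1}/B .$$

Demand $i$ has *rank* $r$ if $s_r\le b_i<\theta_r$. It fails to have a rank with probability $\delta$. Fix $a$ so that the demands with a rank have profit at least $(1-2\delta)\mathrm{OPT}$.

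Let $r_0$ be the largest integer with $s_{r_0}\le1/2$. For $r\ge r_0$, a *zone of rank $r$* is a maximal nonempty interval on which $\sigma_e\ge s_r$. If such a zone exists, then $s_r$ is a scale. The whole line is the zone of rank $r_0$.

Let $Z$ be a zone of rank $r$. Its *holes* are the zones of rank $r+1$ inside it, and $S_Z$ is the set of demands of rank $r$ that lie in it. The sets $S_Z$ partition the demands that have a rank. Call a demand *$r$-tall* if $\rho_i>\theta_r$.

**Lemma 4.4.** *Let $x$ be a single edge or a zone of rank $r+1$. Among the demands of $S$ that meet $x$ and have $b_i\le\theta_r$, at most $2K$ are $r$-tall. The others have total height at most $s_{r+1}/32$.*

**Proof.** On each side of $x$, take the closest edge with slack at most $\theta_r$, if there is one. If $x$ is itself such an edge, take $x$. Every demand in question spans one of these edges. By (4.2), the values $\min\{\rho_i,\theta_r\}$ of these demands sum to at most $2K\theta_r$. So at most $2K$ are $r$-tall, and the others have total height at most $2K\Delta\theta_r\le s_{r+1}/32$. □

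For a zone $Z$ of rank $r$, let $E_Z$ be the set of $(r-1)$-tall demands of $S$ that meet $Z$ and have $b_i\le\theta_{r-1}$. It is disjoint from $S_Z$, and $|E_Z|\le2K$ by Lemma 4.4. Define

$$\Pi_Z=(c-\mathrm{prof}(E_Z)-s_r/4)\,\mathbf 1_Z .$$

This vector is nonnegative, since $\sigma_e\ge s_r$ on $Z$. Hence it is a simple profile.

**Lemma 4.5.** *Every zone $Z$ satisfies*

$$F(Z,\Pi_Z)\ge(1-5\delta)w(S_Z)+\sum_{H\text{ a hole of }Z}F(H,\Pi_H).$$

**Proof of Theorem 4.2.** There are finitely many zones, and they form a tree whose root is the whole line. The profile $\Pi_Z$ of the root is at most $c$. Applying Lemma 4.5 throughout this tree gives

$$F([n],c)\ge(1-5\delta)\sum_Zw(S_Z)\ge(1-7\delta)\mathrm{OPT}.\qquad\square$$

### 4.3 Dissecting a Zone by Profit

**Proof of Lemma 4.5.** Let $Z$ have rank $r$. Write $s=s_r$ and $u=u(s)$, so that $s_{r+1}=Rs$, and say *tall* for $r$-tall. Let $W=w(S_Z)$. If $S_Z$ is empty, take $W=1$ instead; the construction below then has no demands to lose.

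The *atoms* of $Z$ are its holes and its remaining single edges. Each demand of $S_Z$ meets at least two atoms, namely an edge of slack $b_i$ and its twin. For an atom $x$, write $f_i(x)=\max_{e\in x}f_i(e)$. This is a unimodal function of $x$.

*Step 1: a random grid.* Give each atom $x$ the length

$$\mu(x)=W/m+w(\{i\in S_Z:p_i\in x\}).$$

Lay the atoms out in order on the real axis, as adjacent half-open segments of these lengths. The total length is at most $2W$. The *segment* of $i\in S_Z$ is the union of the atoms it meets. Let $\ell_i$ be its length. By Lemma 4.4,

$$\sum_{i\in S_Z\text{ not tall}}h_i\ell_i=\sum_x\mu(x)\sum_{\substack{i\in S_Z\text{ not tall}\\ i\text{ meets }x}}h_i\le\frac{WRs}{16}.\tag{4.3}$$

Choose $a'\in\{0,\dots,1/\delta-1\}$ uniformly, and put $\Lambda_j=4WA^{a'}M^{-j}$ for $j\ge0$. Then choose $\xi\in[0,\Lambda_0)$ uniformly, and let $\Gamma_j=\xi+\Lambda_j\mathbb Z$. These grids are nested.

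The *level* of $i$ is the integer $j\ge1$ with $\Lambda_j\le\ell_i<\Lambda_{j-1}$. Call $i$ *good* if $A\Lambda_j\le\ell_i<\Lambda_{j-1}/A$ and its segment avoids $\Gamma_{j-1}$. The first condition fails with probability $2\delta$. Given the first, the second fails with probability at most $1/A\le\delta$. Fix $a'$ and $\xi$ so that the demands that are not good have profit at most $3\delta W$.

*Step 2: a tree of frames.* A *frame* is a union of consecutive atoms. It has a level and an error $\mathrm{err}(N)$, and is either *live* or *dead*. The root frame is $Z$, which is live and has level 0 and error 0. Frames consisting of one atom are leaves.

Let $N$ be a frame of level $j-1$ with several atoms. We maintain that such a frame has length less than $\Lambda_{j-1}$, so it contains at most $M$ points of $\Gamma_j$. Cut it into at most $2M+1$ *cells*. Each atom containing a point of $\Gamma_j$ is a cell, and so is each maximal run of other atoms. A cell with several atoms has length less than $\Lambda_j$.

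If $N$ is live, *assign* to it all good demands of level $j$ that lie in it. If $N$ is dead, assign nothing. Let $X_N^*$ consist of the tall assigned demands, let $X_N$ consist of the others, and put $V_N=h(X_N)$. Each assigned demand meets an atom containing a point of $\Gamma_j$, and also meets a second atom. So it lies in no single cell. Applying Lemma 4.4 to the at most $M$ atoms with a grid point gives $V_N\le MRs/32$.

For a union $C$ of consecutive atoms of $N$, define

$$\mathrm{var}_N(C)=\sum_{i\in X_N}\ \sum_{\substack{\{x,x'\}\text{ adjacent}\\ \text{atoms of }C}}|f_i(x)-f_i(x')|,\qquad\mathrm{err}(C)=\mathrm{err}(N)+\mathrm{var}_N(C)+D\eta V_N .$$

By unimodality, $\mathrm{var}_N(N)\le2V_N$.

If $N$ is dead, its cells are its children, and they are dead. If $N$ is live, a cell $C$ with $\mathrm{err}(C)\le s/8$ becomes a live child, and any other cell *dies*. We scan a dying cell from left to right, starting a new part whenever the next atom would raise $\mathrm{var}_N$ of the current part above $s/8$. The parts become dead children of $N$. All children have level $j$.

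Each extra cut accounts for more than $s/8$ of $\mathrm{var}_N(N)$. So $N$ has at most $2M+1+MR/2\le MR$ children. Since $D\eta V_N\le s/8$, and dead frames add no error,

$$\mathrm{err}(N)\le3s/8\qquad\text{for every frame }N.\tag{4.4}$$

The tree is finite, because atoms have positive length and $\Lambda_j\to0$. Its leaves are the atoms of $Z$.

*Step 3: little profit dies.* A good demand of level $j$ avoids $\Gamma_1,\dots,\Gamma_{j-1}$. Following it down from the root, we see that it is either assigned to a frame or lies in a dying cell with several atoms. Let $\mathcal D$ be the family of such cells. They are pairwise disjoint. By the choice of $\mu$, the unassigned good demands have profit at most $\sum_{C\in\mathcal D}\mu(C)$.

The error of $C\in\mathcal D$ is the sum of the increments $\mathrm{var}_N(C')+D\eta V_N$ along its chain of ancestors. Here $N$ is a live frame, and $C'\supseteq C$ is a cell of $N$ with several atoms. The members of $\mathcal D$ inside a given $C'$ have total length at most $\mu(C')$. Therefore

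$$\frac s8\sum_{C\in\mathcal D}\mu(C)\le\sum_{C\in\mathcal D}\mu(C)\,\mathrm{err}(C)\le\sum_N\sum_{C'}\mu(C')\big(\mathrm{var}_N(C')+D\eta V_N\big),$$

where the last sum runs over all live frames $N$ and their cells $C'$ with several atoms. If $N$ has level $j-1$, the inner sum is at most

$$2V_N\Lambda_j+D\eta V_N\Lambda_{j-1}\le3V_N\Lambda_j\le\frac3A\sum_{i\in X_N}h_i\ell_i .$$

Here we used $D\eta M\le1$ and $\ell_i\ge A\Lambda_j$. Each demand is assigned at most once, so (4.3) gives

$$\sum_{C\in\mathcal D}\mu(C)\le\frac8s\cdot\frac3A\cdot\frac{WRs}{16}\le\delta W .$$

The assigned demands thus have profit at least $(1-4\delta)w(S_Z)$.

*Step 4: profiles for the frames.* For a frame $N$, consider the demands assigned to its proper ancestors. Let $X_N^\uparrow$ consist of those that are not tall. Let $E_N$ consist of the tall ones that meet $N$, together with $E_Z$. These tall demands do not lie in $N$, so each spans an end edge of $N$. By Lemma 4.4, $|E_N|\le6K$.

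At the root, put $z_Z=s/4$. For a child $C$ of $N$, put

$$z_C=z_N+\Big\lceil\sum_{i\in X_N}\max_Cf_i+D\eta V_N+u|X_N|\Big\rceil_u .$$

Define $P_N=(c-\mathrm{prof}(E_N)-z_N)\mathbf 1_N$. At the root, this is $\Pi_Z$.

The rounding in $z_C$ adds at most $u|X_N|$, since it adds nothing when $X_N$ is empty. Also, every atom $x$ of $C$ satisfies

$$\sum_{i\in X_N}\max_Cf_i\le\sum_{i\in X_N}f_i(x)+\mathrm{var}_N(C).$$

Sum these bounds from the root, using (4.4) and $2un\le s/8$. For every frame $N$ and every atom $x$ of $N$, we obtain

$$z_N\le\frac s4+\sum_{i\in X_N^\uparrow}f_i(x)+\mathrm{err}(N)+2un\le\sum_{i\in X_N^\uparrow}f_i(x)+\frac{3s}4\le\frac{Rs}{16}.\tag{4.5}$$

The last inequality uses Lemma 4.4.

We claim that $P_N\ge0$. The sets $E_N$ and $X_N^\uparrow$ are disjoint subsets of $S$. If $e\in N$ is outside the holes, then (4.5) gives

$$\mathrm{load}(E_N,e)+z_N\le\mathrm{load}(S,e)+3s/4\le c_e .$$

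If $e$ is in a hole, then $z_N\le Rs\le\sigma_e$, which again suffices. So $P_N$ is a simple profile.

Next, suppose that the leaf $N$ is a hole $H$. Every demand of $E_N$ has $b_i\le\theta_r$. Among those that meet $H$, the tall ones belong to the set $E_H$ of the zone $H$. The others have total height at most $Rs/32$. On $H$ we thus have

$$\mathrm{prof}(E_N)+z_N\le\mathrm{prof}(E_H)+Rs/32+Rs/16\le\mathrm{prof}(E_H)+s_{r+1}/4 .$$

Hence $P_N\ge\Pi_H$, and $F(N,P_N)\ge F(H,\Pi_H)$.

*Step 5: summing up.* Apply Lemma 4.3 to each non-leaf frame $N$, with its children as pieces, the sets $X_N$ and $X_N^*$, and the profile $P_N$. The bounds on the number of pieces and on $V_N$ come from Step 2. Those on $E_N$ and $z_N$ come from Step 4, and the bound on $X_N^*$ comes from Lemma 4.4. On a child $C$, we have $\mathrm{prof}(E_C)=\mathrm{prof}(E_N)+\mathrm{prof}(X_N^*)$, so (4.1) follows from the definition of $z_C$. We obtain

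$$F(N,P_N)\ge(1-\delta)w(X_N\cup X_N^*)+\sum_CF(C,P_C).$$

Summing over the tree, the assigned demands contribute at least $(1-\delta)(1-4\delta)w(S_Z)$. The leaves contribute at least $\sum_HF(H,\Pi_H)$. □

**Theorem 4.6 (First Part of the Main Theorem).** *Unimodal UFP with spread $\Delta$ has a deterministic $(1-\varepsilon)$-approximation that runs in time $\mathrm{size}^{\mathrm{poly}(\log\Delta,1/\varepsilon)}$. For fixed $\varepsilon$ and $\Delta\ge2$, the exponent is $O(\log^8\Delta)$.*

**Proof.** Combine Theorems 4.1 and 4.2. For fixed $\varepsilon$, both $K$ and $D$ are $O(\log\Delta)$, so $\kappa=O(\log^4\Delta)$. □

## 5. LOWER BOUNDS

A *2-CSP* has variables taking values in $[\Sigma]=\{1,\dots,\Sigma\}$. Each constraint names two distinct variables and lists their allowed pairs of values. We use the following result of Guruswami, Lin, Ren, Sun and Wu [13, Theorem 1.2]. Their hard instances have linearly many constraints in the number of variables, so we state it in terms of constraints.

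**Theorem 5.1 ([13]).** *Assume ETH. There is an $\varepsilon_0>0$ such that the following holds for every $\beta\in(0,1)$ and every computable $g$. No algorithm, given a satisfiable 2-CSP with $k$ constraints and alphabet size $\Sigma$, finds an assignment satisfying at least $(1-\varepsilon_0)k$ constraints in time $g(k)\Sigma^{O(k^{1-\beta})}$.*

Our reduction gives each constraint its own order of magnitude. Values are encoded by the positions at which requirements change. We test equality by two opposite comparisons, a standard device in reductions to interval problems (see, e.g., [9]).

**Theorem 5.2 (Second Part of the Main Theorem).** *Assume ETH, and let $\varepsilon_1=\varepsilon_0/3$. For every $\beta\in(0,1)$ and every computable $g$, Unimodal UFP has no $(1-\varepsilon_1)$-approximation that runs in time $g(\Delta)\cdot\mathrm{size}^{O((\log\Delta)^{1-\beta})}$.*

**Proof.** Take a 2-CSP with constraints $1,\dots,k$, in which every variable occurs in some constraint. Put $y_t=6^{k-t}$ and $T=6^{k+1}$.

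*The line.* It begins with one *selector* edge for each variable. Regions $1,\dots,k$ follow in order. Region $t$ consists of four *blocks* of $\Sigma$ edges each, followed by a selector edge for constraint $t$. The first two blocks belong to the first variable of the constraint, and the last two belong to its second variable. Selector edges have capacity $2T-1$. Block edges in region $t$ have capacity $5y_t-1$.

A value $a$ of a variable $v$ determines two *marks* in each pair of blocks belonging to $v$. They are edge $a$ of the first block and edge $\Sigma+1-a$ of the second. A mark in region $t$ has weight $y_t$.

*The demands.* There are two kinds.

- For each variable $v$ and value $a$, demand $(v,a)$ has profit equal to the number of constraints involving $v$. It requires $0$ to the left of the selector of $v$, and $T$ on that selector. On each later edge $e$, it requires the total weight of its marks at or to the right of $e$.
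- For each constraint $t$ and allowed pair $(a,b)$, demand $(t,a,b)$ has profit 1. Its marks are the four marks that $a$ and $b$ determine in region $t$. On a block edge $e$ of that region, it requires the total weight of its marks strictly to the left of $e$. It requires $T$ on the selector of $t$, and $0$ elsewhere.

All demands are unimodal, the spread is at most $T$, and the instance has size $(k\Sigma)^{O(1)}$.

*From an assignment to a feasible set.* Given a satisfying assignment, choose the corresponding demand for each variable and each constraint. The profit is $3k$. On a block edge of region $t$, each of the four marks of that region is counted exactly once, either by the variable demand or by the constraint demand. Later marks add $4\sum_{t'>t}y_{t'}\le y_t-1$, so the load is at most $5y_t-1$. On a selector, the load is at most $T+4\sum_ty_t\le2T-1$. The set is therefore feasible.

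*From a feasible set to an assignment.* Because of the selectors, a feasible set has at most one demand per variable and one per constraint. Suppose its profit is $3k-x$. Then for at least $k-x$ constraints $t$, it contains a demand $(t,a',b')$ together with demands $(v,a)$ and $(v',b)$ for the two variables of $t$.

Fix such a $t$. Suppose that in some block the mark of the constraint demand is strictly to the left of the mark $e$ of the variable demand. At $e$, this block contributes $2y_t$. Each earlier block of the region contributes $y_t$ through the constraint demand, and each later block contributes $y_t$ through a variable demand. The load is then at least $5y_t$, which is impossible.

Hence $a'\ge a$ and $\Sigma+1-a'\ge\Sigma+1-a$, so $a'=a$. Likewise $b'=b$. The chosen variable demands, extended arbitrarily to a full assignment, thus satisfy at least $k-x$ constraints.

On a satisfiable instance, a $(1-\varepsilon_1)$-approximation gives $x\le\varepsilon_0k$. Since $\log\Delta=O(k)$, the stated running time would contradict Theorem 5.1. □

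For ordinary UFP, the bound on the data in [3] turned out to be unnecessary [6]. A bound on the spread is necessary, and so is unimodality.

**Theorem 5.3.**

1. *With no bound on the spread, Unimodal UFP is NP-hard to approximate within a factor $n^{1-\beta}$, for every $\beta>0$. This holds even with unit profits and nonincreasing demands.*
2. *If a requirement vector may be the sum of two unimodal vectors, the problem is APX-hard. This holds even with interval supports, unit profits, equal capacities and spread at most $n$.*

**Proof.** For part 1, take a graph with no isolated vertices, and number its edges $1,\dots,m$. Give each vertex $v$ a demand of unit profit, and set

$$f_v(e)=\sum_{e'\ge e:\ v\text{ is an end of }e'}2^{m-e'},\qquad c_e=2^{m-e+1}-1 .$$

An independent set has load at most $\sum_{e'\ge e}2^{m-e'}=c_e$ on edge $e$. The two ends of graph edge $e$ together exceed $c_e$. So the feasible sets are exactly the independent sets. Maximum Independent Set is NP-hard to approximate within $n^{1-\beta}$ [17].

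For part 2, we use Job Interval Selection, which is APX-hard [15]. Its input is a set of $n$ intervals partitioned into jobs. The goal is to choose as many pairwise disjoint intervals as possible, with at most one from each job.

Add one edge per job to the left of the line, and give every edge capacity $2n-1$. For each interval, create a demand of unit profit. It requires $n$ on its job's edge and on the interval itself, and $1$ on the edges in between. A set of these demands overloads an edge exactly when two of them require $n$ there. So the feasible sets are exactly the valid selections. □

## 6. CONCLUDING REMARKS

UFP on a line keeps its approximation schemes when piles become indivisible, provided their spread is limited. For fixed small $\varepsilon$, and under ETH, the best exponent lies between $(\log\Delta)^{1-o(1)}$ and $O(\log^8\Delta)$. We have not tried to optimize the upper bound, and we do not know whether a nearly linear exponent is possible.

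The demands in Theorem 5.2 drop by many different orders of magnitude at prescribed places. That reduction says nothing about smoother shapes of large spread, and it would be interesting to know whether linear ramps admit a PTAS. We also leave open whether polynomial spread allows a constant-factor approximation in polynomial time.
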